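# Binomial Independence for Full Conditional Probabilities: Inference Rules, Uniqueness, and Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman showed that layer independence, a concept of independence for full conditional probabilities on finite spaces, satisfies the five semi-graphoid properties. This paper introduces *binomial independence*, which consults the same data and obeys exactly the inference rules of stochastic independence for finite-valued variables. Unlike layer independence, it also implies epistemic, full and Kohlberg–Reny independence. It is the only concept that depends on the layer-by-layer distributions of the variables involved, respects every inference valid for positive measures on the possibility space, implies epistemic independence, and admits independent products that are exchangeable when the factors are equal. Some reference to the underlying possibility space is unavoidable. If a semi-graphoid concept implies epistemic independence and depends only on joint full distributions, then two logically independent variables with two null values each are never independent. Finally, every limit of positive Bayesian networks on a fixed graph, with non-constant variables, has a finite refinement where binomial independence coincides with d-separation.

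*Keywords:* Full conditional probabilities, Independence concepts, Graphoid properties, Exchangeability, Bayesian networks

## 1. Introduction

In a full conditional probability, $\mathbb P(A|B)$ is defined for every nonempty event $B$, including events of probability zero. On a finite space such an object is a list of ordinary probability measures with disjoint supports, called layers. Each layer becomes relevant when the preceding ones are ruled out.

Independence is hard to define in this setting. Stochastic independence ignores all layers but the first. Epistemic independence takes null events into account but violates Weak Union. Hammond's h-independence [6] and full independence violate Contraction [3], and so does the concept of Kohlberg and Reny [8, 2]. Cozman [2, Theorem 4] recovered all five semi-graphoid properties with *layer independence*, which refers to the layers of the underlying possibility space.

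That theorem leaves room for improvement. As Appendix A shows, layer independence does not imply epistemic independence. It also violates Intersection for logically independent variables, and it violates a rule of Studený [13] that holds for every standard probability measure.

In this paper we remove all three limitations by weighting the layers with a binomial distribution. All spaces are finite. The results are as follows.

- For each full conditional probability, the binomial independences are exactly the stochastic independences of some positive measure on the same space. Hence every rule of stochastic independence holds, and not just the five semi-graphoid properties. Binomial independence also implies full and Kohlberg–Reny independence (Theorem 1).
- Four requirements, none of which mentions weights, characterize binomial independence (Theorem 2).
- No semi-graphoid concept that implies epistemic independence and admits independent products can depend only on the joint full distribution of the variables (Theorem 3).
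- Every limit of positive Bayesian networks with non-constant variables can be represented, after the space is refined, with d-separation sound and complete (Theorem 4).

Representing layers by powers of an infinitesimal is an old idea, developed by Hammond [6] and used by Cozman [2, Sections 2.3 and 5.2]. Govindan and Klumpp [4] build products of lexicographic probabilities in a related way. The semi-graphoid properties are known for hyperreal probabilities [2, Theorem 5], for algebraic conditional plausibility measures [5], and for measures with values in suitable semirings [7]. In those results the enriched measure is given in advance. Here only the full conditional probability is given, and we determine which representation must be used. Theorem 1 is elementary once that choice is made; most of the work goes into Theorems 2 and 3.

Section 2 collects definitions. Section 3 introduces binomial independence, and Section 4 proves its uniqueness. Section 5 studies concepts that disregard the underlying layers. Section 6 turns to Bayesian networks.

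## 2. Background on full conditional probabilities

We follow the notation of [2].

### 2.1. Layers and layer numbers

A full conditional probability $\mathbb P$ on a finite set $\Omega$ is specified by a partition into nonempty *layers* $L_0,\dots,L_K$, together with probability measures $\mathbb P_0,\dots,\mathbb P_K$, where $\mathbb P_i$ has support $L_i$ [2, Section 2.3]. We call $K$ the *depth*. The *layer number* $\circ(A)$ is the least $i$ such that $A\cap L_i\neq\emptyset$, with $\circ(\emptyset)=\infty$. For nonempty $B$,
$$\mathbb P(A|B)=\mathbb P_{\circ(B)}(A\cap B)\,/\,\mathbb P_{\circ(B)}(B).$$
Unconditional probabilities are given by $\mathbb P_0$. A measure is *positive* if every point has positive probability. We say that $\mathbb P$ is the *limit* of a sequence of positive measures if all their conditional probabilities converge to those of $\mathbb P$.

Variables are functions on $\Omega$. We write $x$ for $\{X=x\}$, and commas denote intersections. The *full distribution* of $X$ is the restriction of $\mathbb P$ to events determined by $X$; it has layers of its own. A *null value* of $X$ is a possible value with probability zero. Variables are *logically independent* if every combination of their possible values is possible.

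### 2.2. Concepts of independence

A *concept of independence* assigns to each pair $(\Omega,\mathbb P)$ a set of statements $(X\perp Y\,|\,Z)$. We omit $Z$ when it is constant. Variables that induce the same partition are identified, so there are finitely many statements on each space.

We use the following concepts [2, Sections 2.7 and 4], each defined for $X$ and $Y$ given $Z$.

- *Epistemic independence:* $\mathbb P(x|y,z)=\mathbb P(x|z)$ whenever $\{y,z\}\ne\emptyset$, and likewise with $X$ and $Y$ exchanged.
- *H-independence:* $\mathbb P(B|z\cap A\cap D)=\mathbb P(B|z\cap D)$ whenever $A$ is determined by $X$, both $B$ and $D$ are determined by $Y$, and $z\cap A\cap D\neq\emptyset$; and likewise with $X$ and $Y$ exchanged. This implies epistemic independence.
- *Full independence:* h-independence together with the *conditional layer condition*
$$\circ(x,y,z)+\circ(z)=\circ(x,z)+\circ(y,z).\tag{1}$$
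- *Kr-independence:* given each possible $z$, the possible pairs $(x,y)$ form a product set, and the full distribution of $(X,Y)$ is a limit of positive product measures.
- *Layer independence:* Condition (1), together with stochastic independence of $X$ and $Y$ given $Z$ under every $\mathbb P_i$.

### 2.3. Graphoid properties and other rules

The semi-graphoid properties [12] are:

- Symmetry: $(X\perp Y|Z)\Rightarrow(Y\perp X|Z)$.
- Redundancy: $(X\perp Y|X)$.
- Decomposition: $(X\perp (W,Y)|Z)\Rightarrow(X\perp Y|Z)$.
- Weak Union: $(X\perp (W,Y)|Z)\Rightarrow(X\perp W|(Y,Z))$.
- Contraction: $(X\perp Y|Z)\ \&\ (X\perp W|(Y,Z))\Rightarrow(X\perp (W,Y)|Z)$.

Stochastic independence obeys further rules, such as Studený's [13]:
$$(W\perp X|(Y,Z))\ \&\ (Y\perp Z|W)\ \&\ (Y\perp Z|X)\ \&\ (W\perp X)\ \Rightarrow\ (Y\perp Z).\tag{2}$$
If $W,Y,Z$ are logically independent, every positive measure on $\Omega$ also obeys Intersection:
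$$(X\perp W|(Y,Z))\ \&\ (X\perp Y|(W,Z))\Rightarrow(X\perp(W,Y)|Z).$$

## 3. Factorization across layers

We would like a concept of independence to meet four requirements.

**(A1) Layer locality.** Suppose $\mathbb P$ and $\mathbb P'$ have the same depth and, for every $i$, the distribution of $(X,Y,Z)$ under $\mathbb P_i$ equals that of $(X',Y',Z')$ under $\mathbb P'_i$. Then $(X\perp Y|Z)$ is assigned to $\mathbb P$ if and only if $(X'\perp Y'|Z')$ is assigned to $\mathbb P'$.

**(A2) Transfer of inferences.** Suppose a statement holds stochastically for every positive measure on $\Omega$ that stochastically satisfies all statements assigned to $\mathbb P$. Then that statement is assigned to $\mathbb P$.

**(A3) Irrelevance.** Independence implies epistemic independence.

**(A4) Products.** Given full conditional probabilities on $\Omega_1,\dots,\Omega_n$, there is one on $\Omega_1\times\dots\times\Omega_n$, with these marginals, under which each coordinate is independent of the tuple of the others. If all factors are equal, it can be chosen invariant under permutations of the coordinates.

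Layer independence satisfies (A1), so that requirement permits no new bookkeeping. Requirement (A2) includes all rules in Section 2.3.

Layer independence compares probabilities inside one layer at a time. We compare them across layers.

**Definition 1.** Let $\mathbb P$ have depth $K$. Variables $X$ and $Y$ are *binomially independent* given $Z$ if, for all $x,y,z$ and all $k\in\{0,\dots,2K\}$,
$$\sum_{i+j=k}\binom Ki\binom Kj\Big(\mathbb P_i(x,y,z)\,\mathbb P_j(z)-\mathbb P_i(x,z)\,\mathbb P_j(y,z)\Big)=0,\tag{3}$$
where $i$ and $j$ range over $\{0,\dots,K\}$.

For $K=0$ this is stochastic independence. In general, consider the *binomial mixtures*
$$\mathbb Q_t=\sum_{i=0}^K\binom Ki t^i(1-t)^{K-i}\,\mathbb P_i,\qquad t\in(0,1),$$
which are positive measures on $\Omega$. One may picture $K$ independent mishaps, each of probability $t$, with layer $i$ in force when exactly $i$ of them occur. The polynomials $t^k(1-t)^{2K-k}$ are linearly independent, so (3) says that
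$$\mathbb Q_t(x,y,z)\,\mathbb Q_t(z)=\mathbb Q_t(x,z)\,\mathbb Q_t(y,z)\quad\text{identically in }t.\tag{4}$$

**Example 1.** In Table 1, $\lfloor\alpha\rfloor_i$ denotes a point of probability $\alpha$ in layer $i$. For the left distribution, (4) reduces to $4\alpha(1-\alpha)=1$. So binomial independence holds exactly when $\alpha=1/2$, whereas layer independence always fails. The right distribution satisfies layer independence, but (4) would require $1=9$. Thus neither concept implies the other. $\square$

$$\begin{array}{c|cc}&y_0&y_1\\\hline x_0&\lfloor1\rfloor_0&\lfloor1-\alpha\rfloor_1\\x_1&\lfloor\alpha\rfloor_1&\lfloor1\rfloor_2\end{array}\qquad\qquad\begin{array}{c|cc}&y_0&y_1\\\hline x_0&\lfloor1\rfloor_0&\lfloor1\rfloor_1\\x_1&\lfloor1\rfloor_2&\lfloor1\rfloor_3\end{array}$$

*Table 1: Two full conditional probabilities on four points, with $\alpha\in(0,1)$.*

**Theorem 1.** *On finite spaces:*

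*(a) For each $\mathbb P$ and all but finitely many $t\in(0,1)$, the binomial independences of $\mathbb P$ are exactly the stochastic independences of $\mathbb Q_t$.*

*(b) Binomial independence implies full independence and kr-independence.*

*(c) Binomial independence satisfies (A1)–(A4).*

*Proof.* (a) A binomial independence holds for every $\mathbb Q_t$. Any other statement holds for $\mathbb Q_t$ only at roots of a nonzero polynomial, and there are finitely many statements.

(b) If $\circ(A)=a<\infty$, then
$$\mathbb Q_t(A)=\binom Ka\mathbb P_a(A)\,t^a+O(t^{a+1}).$$
Consequently
$$\lim_{t\to0}\mathbb Q_t(A|B)=\mathbb P(A|B)\qquad\text{for nonempty }B.\tag{5}$$
Comparing orders of vanishing at $t=0$ in (4) gives (1). Each positive measure $\mathbb Q_t$ satisfies the equalities that define h-independence, and these pass to the limit by (5). Finally, the distribution of $(X,Y)$ under $\mathbb Q_t(\cdot|z)$ is a product measure supported on exactly the pairs compatible with $z$. Together with (5), this gives kr-independence.

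(c) Expression (3) gives (A1), part (a) gives (A2), and part (b) gives (A3).

For (A4), let the $j$th factor $\mathbb P^j$ have depth $K_j$ and mixtures $\mathbb Q^j_t$, and put $K=\sum_jK_j$. If each $\omega_j$ lies in layer $i_j$ of $\mathbb P^j$, place $(\omega_1,\dots,\omega_n)$ in layer $k=\sum_ji_j$, with probability
$$\mathbb P_k(\omega_1,\dots,\omega_n)=\binom Kk^{-1}\prod_{j=1}^n\binom{K_j}{i_j}\mathbb P^j_{i_j}(\omega_j).$$
By Vandermonde's identity each $\mathbb P_k$ is a probability measure. Direct substitution shows that $\mathbb Q_t=\mathbb Q^1_t\otimes\dots\otimes\mathbb Q^n_t$. Hence the coordinates are independent, and (5) gives the required marginals. The construction is symmetric when the factors are equal. $\square$

Every standard distribution of finitely many finite-valued variables becomes a full conditional probability of depth zero when restricted to its support. Combining this with part (a), we obtain:

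**Corollary 1.** *An inference rule, possibly with several alternative conclusions, is valid for binomial independence if and only if it is valid for stochastic independence of finite-valued variables. Binomial independence also satisfies Intersection whenever $W,Y,Z$ are logically independent.*

## 4. Uniqueness

The binomial weights may look like one choice among many. In fact they are forced.

**Theorem 2.** *Binomial independence is the only concept of independence on finite spaces that satisfies (A1)–(A4).*

The plan is to simulate a given full conditional probability with $K$ exchangeable null events and some ordinary random devices. We then add further devices until the independence statements constrain every positive measure that satisfies them. Throughout this section, $\perp$ is a concept satisfying (A1)–(A4).

Let $T=(T_1,\dots,T_K)$ be the coordinates of $\{0,1\}^K$, and let $|T|$ be their sum. Denote by $u_i$ the uniform measure on $\{|T|=i\}$. Denote by $\beta_t$ the measure under which the $T_j$ are independent and each equals 1 with probability $t$. For a positive measure $r$ on a finite set $S$, let $\Delta(K,r)$ be the full conditional probability on $\{0,1\}^K\times S$ with layer measures $u_i\otimes r$, for $i=0,\dots,K$.

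**Lemma 1.** *(a) If $\mathbb P_i(u,y)=r(u)\mathbb P_i(y)$ for all $i,u,y$, where $r$ is a positive distribution on the values of $U$, then $(U\perp Y)$.*

*(b) Under $\Delta(K,r)$, each $T_j$ is independent of the tuple of the other coordinates of $T$.*

*Proof.* (a) Apply (A4) to $\mathbb P$ and $r$, obtaining $\mathbb P'$. By (A3), $\mathbb P'(u|\omega)=r(u)>0$. Hence $\mathbb P'(\omega,u|B)=\mathbb P(\omega|B)\,r(u)$ for every nonempty event $B$ determined by the first coordinate. So the layer measures of $\mathbb P'$ are $\mathbb P_i\otimes r$. By Decomposition, the second coordinate is independent of $Y(\omega)$. Now apply (A1).

(b) Apply (A4) to $K$ copies of a binary variable whose value 1 is null, and take a permutation-invariant product. By (A3), $T_j=1$ has probability zero given any values of the other coordinates. Thus changing a 0 to a 1 strictly increases the layer number. By invariance, points with equal $|T|$ have the same layer number and the same probability in that layer. Therefore the layer measures are $u_0,\dots,u_K$. Apply (A1) again. $\square$

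Call a subset of $\mathbb R^S$ *definable* if it is described by a first-order formula over the reals, built from polynomial equations and inequalities with integer coefficients. By the Tarski–Seidenberg theorem [1], membership in a definable set is determined by the signs of finitely many integer polynomials.

The next lemma encodes arithmetic through independence. This technique goes back to von Staudt's constructions in projective geometry; Li [10] uses encodings of a similar kind for stochastic independence.

**Lemma 2.** *Let $r$ be a positive measure on $S$, and let $\Sigma\subseteq\mathbb R^S$ be a definable set containing $r$. There is a positive measure $r'$ on a finite set $S'$ with the following property. If a positive measure $\mathbb Q$ on $\{0,1\}^K\times S\times S'$ satisfies all statements assigned to $\Delta(K,r\otimes r')$, then its marginal on $\{0,1\}^K\times S$ is $\beta_t\otimes q$ for some $t\in(0,1)$ and some $q\in\Sigma$.*

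*Proof.* Let $\mathcal F$ be a finite set of integer polynomials whose signs determine membership in $\Sigma$. Changing signs if needed, assume $f(r)\ge0$ for all $f\in\mathcal F$. Write $f=f^+-f^-$, where $f^+$ and $f^-$ are sums of monomials with coefficient one. Repetitions are allowed, and both sums include the monomial 1. Choose $N,d\geq1$ so that every sum has at most $N$ terms, each of degree at most $d$.

Let $V_1$ be the coordinate in $S$. The space $S'$ carries the following coordinates, mutually independent under $r'$:

- copies $V_2,\dots,V_d$, each with distribution $r$;
- a variable $U$, uniform on $\{1,\dots,N\}$;
- for each $f$ with $f(r)>0$, a binary variable $D_f$ equal to 1 with probability $f^-(r)/f^+(r)$;
- a fair coin $C$.

Let $\mathbb Q$ be as in the statement. By Lemma 1(a), each coordinate outside $T$ is independent of the tuple of all other coordinates. Together with Lemma 1(b), this makes all coordinates mutually independent under $\mathbb Q$.

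We claim that if events $A$ and $B$ do not involve $C$ and have equal probability in every layer, then $\mathbb Q(A)=\mathbb Q(B)$. Let $W$ be the indicator of $(A\cap\{C=1\})\cup(B\cap\{C=0\})$. In every layer, $C$ is fair and stochastically independent of $W$. Lemma 1(a) gives $(C\perp W)$, and so
$$\mathbb Q(A)=\mathbb Q(W=1|C=1)=\mathbb Q(W=1|C=0)=\mathbb Q(B).$$

It follows from the claim that, under $\mathbb Q$, the $T_j$ have a common parameter $t$, the $V_j$ have a common distribution $q$, and $U$ is uniform.

Associate the monomial $q(s_1)\cdots q(s_e)$ with the event $\{V_1=s_1,\dots,V_e=s_e\}$. Let $A_f^\pm$ be the event that $f^\pm$ has a $U$th term and the event associated with that term occurs. Then $A_f^\pm$ has probability $f^\pm(r)/N$ in every layer, and $f^\pm(q)/N$ under $\mathbb Q$.

If $f(r)=0$, the claim applied to $A_f^+$ and $A_f^-$ gives $f(q)=0$. If $f(r)>0$, the claim applied to $A_f^-$ and $A_f^+\cap\{D_f=1\}$ gives
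$$f^-(q)=f^+(q)\,\mathbb Q(D_f=1)<f^+(q).$$
Thus every $f\in\mathcal F$ has the same sign at $q$ as at $r$, and $q\in\Sigma$. $\square$

*Proof of Theorem 2.* Fix $\mathbb P$ of depth $K$ and a statement $\sigma=(X\perp Y|Z)$.

Let $(S,r)$ carry mutually independent coordinates $R_0,\dots,R_K$, where $R_i$ takes values in $L_i$ with distribution $\mathbb P_i$. Further coordinates will be added to $S$ when needed. Define $\pi=R_{|T|}$. Under $u_i\otimes r$, the variable $\pi$ has distribution $\mathbb P_i$. Let $\sigma^*$ be the statement obtained by composing $X,Y,Z$ with $\pi$. By (A1), for every positive $r'$,
$$\sigma\text{ is assigned to }\mathbb P\iff\sigma^*\text{ is assigned to }\Delta(K,r\otimes r').\tag{6}$$
Under $\beta_t\otimes q$, the distribution of $\pi$ is
$$M_{q,t}=\sum_{i=0}^K\binom Kit^i(1-t)^{K-i}\,q(R_i=\cdot\,).$$
In particular, $M_{r,t}=\mathbb Q_t$. Put
$$F_{xyz}(q,t)=M_{q,t}(x,y,z)\,M_{q,t}(z)-M_{q,t}(x,z)\,M_{q,t}(y,z).$$
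This is an integer polynomial in $t$ and the entries of $q$, of degree at most $2K$ in $t$.

*Case 1: $\sigma$ is a binomial independence.* Let $\Sigma$ consist of those $q$ for which every $F_{xyz}(q,\cdot)$ vanishes identically. It is definable and contains $r$. Take $r'$ from Lemma 2. Every positive measure that satisfies the statements assigned to $\Delta(K,r\otimes r')$ then satisfies $\sigma^*$. By (A2) and (6), $\sigma$ is assigned to $\mathbb P$.

*Case 2: $\sigma$ is not a binomial independence.* Choose $F=F_{xyz}$ such that $F(r,\cdot)$ is not the zero polynomial. Let $\tau_1,\dots,\tau_m$ be its distinct roots in $(0,1)$, so that $0\le m\le2K$. Enlarge $(S,r)$ with independent coordinates:

- binary variables $B_1,\dots,B_m$, with $r(B_j=1)=\tau_j$;
- fair coins $C_0,\dots,C_m$;
- a fair sign $H\in\{-1,1\}$.

Let $\Sigma$ consist of the probability measures $q$ on the enlarged $S$ with three properties. The new coordinates are mutually independent; the $C_j$ and $H$ are fair; and every root of $F(q,\cdot)$ in $(0,1)$ equals $q(B_j=1)$ for some $j$. This set is definable and contains $r$. Take $r'$ from Lemma 2.

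For $1\le j\le m$, put $j'=j$ if $j\le K$, and $j'=j-K$ otherwise. Define
$$\xi_j=\begin{cases}2T_{j'}-1&\text{if }C_j=1,\\1-2B_j&\text{if }C_j=0,\end{cases}\qquad\xi=\prod_{j\le\min(m,K)}\xi_j,\qquad\eta=\prod_{K<j\le m}\xi_j,$$
where empty products equal 1. Finally, let $(X',Y')=(\xi,H)$ if $C_0=1$, and $(X',Y')=(H,\eta)$ if $C_0=0$.

Consider $\beta_t\otimes q$ with $q\in\Sigma$ and $t\in[0,1)$. The mean of $\xi_j$ is $t-q(B_j=1)$. The factors of $\xi$ are mutually independent, as are those of $\eta$. Moreover,
$$E[X'Y']=0,\qquad E[X']=E[\xi]/2,\qquad E[Y']=E[\eta]/2.$$
Hence
$$\operatorname{Cov}(X',Y')=-\frac14\prod_{j=1}^m\big(t-q(B_j=1)\big).\tag{7}$$

Suppose that $\sigma$ is assigned to $\mathbb P$. Let $\mathbb Q$ be any positive measure satisfying the statements assigned to $\Delta(K,r\otimes r')$, with $t$ and $q$ as in Lemma 2. By (6), $\mathbb Q$ satisfies $\sigma^*$, so $F(q,t)=0$. As $q\in\Sigma$, the covariance (7) vanishes. Uncorrelated variables with values in $\{-1,1\}$ are stochastically independent. Thus (A2) assigns $(X'\perp Y')$ to $\Delta(K,r\otimes r')$.

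By (A3), $X'$ and $Y'$ must then be uncorrelated in layer zero. That layer corresponds to $t=0$ and $q=r$, where (7) equals $-\frac14\prod_j(-\tau_j)\neq0$. This contradiction shows that $\sigma$ is not assigned to $\mathbb P$. $\square$

Exchangeability is what selects the binomial coefficients. With weights proportional to $t^i$, as in [2, Expression (1)], the proof of Theorem 1 still gives (A1)–(A3). Independent products exist too: if the factors have $N_1,\dots,N_n$ layers, place the product of layers $i_1,\dots,i_n$ in layer $i_1+N_1i_2+N_1N_2i_3+\cdots$. Only the last sentence of (A4) is lost.

## 5. The need to keep track of layers

Both layer independence and binomial independence refer to layers of $\Omega$ that may be invisible in the joint full distribution of the variables at hand. Cozman [2, Section 4] notes that his proof relies on this information. We now show that such reliance cannot be avoided. The starting point is his observation that marginalization hides deep layers [2, Section 5.1].

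Call a concept *distribution-based* if the status of each unconditional statement $(X\perp Y)$ is determined by the full distribution of $(X,Y)$. Nothing is demanded of conditional statements.

Call a concept *null-preserving* if $(X\perp Y|Z)$ implies, whenever $\{y,z\}\ne\emptyset$, that $\mathbb P(x|y,z)=0$ if and only if $\mathbb P(x|z)=0$. Any concept that implies epistemic independence or Condition (1) is null-preserving.

**Theorem 3.** *Consider a distribution-based concept with the semi-graphoid properties. Suppose $(X\perp Y)$, where $X$ and $Y$ are logically independent.*

*(a) If the concept is null-preserving, then the full distribution of $X$ or of $Y$ has at most two layers.*

*(b) If it implies epistemic independence, then $X$ or $Y$ has at most one null value.*

*(c) If it implies epistemic independence, and every full conditional probability has an independent product with a fair coin in the sense of (A4), then $X$ or $Y$ has no null value.*

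*Proof.* We first derive a rule: if $(X\perp Y|Z)$ and $X'$ is a function of $(X,Z)$, then $(X'\perp Y|Z)$. Redundancy and Symmetry give $(Y\perp(X,Z)|(X,Z))$. Contraction with $(Y\perp X|Z)$ gives $(Y\perp(X,Z)|Z)$. Decomposition and Symmetry complete the derivation.

For (a) and (b), suppose that both variables have at least two null values. By merging values, we may assume that each takes values $0,1,2$, where 1 and 2 are null. Write $[ij]$ for the nonempty event $\{X=i,Y=j\}$. Null preservation and Symmetry give
$$\circ[ij]>\circ[0j]\ \text{ if }i\neq0,\qquad\circ[ij]>\circ[i0]\ \text{ if }j\ne0.\tag{8}$$
Let $E$, $F$ and $I$ be the indicators of $\{X\ne0\}$, $\{Y=1\}$ and $\{Y\neq0\}$. Let $E'$ agree with $E$ everywhere except on $[11]$, where $E'=0$.

We claim that $(E,F)$ and $(E',F)$ have the same full distribution. The cells with $F=0$ are the same for both pairs. The cell $(0,1)$ changes from $[01]$ to $[01]\cup[11]$. By (8), this alters neither its layer number nor its probability in that layer. The cell $(1,1)$ changes from $[11]\cup[21]$ to $[21]$. By (8), its layer number strictly exceeds those of the other three cells in both cases. This proves the claim.

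Decomposition and Symmetry give $(E\perp F)$, so the claim yields $(E'\perp F)$. Weak Union gives $(X\perp Y|F)$. As $E'$ is a function of $(X,F)$, we have $(E'\perp Y|F)$. Contraction now gives $(E'\perp Y)$, and Weak Union gives
$$(E'\perp Y|I).\tag{9}$$
Note that
$$\{E'=1,\ I=1\}=D,\qquad\text{where }D=[12]\cup[21]\cup[22].$$
The event $D$ is unchanged when $X$ and $Y$ are exchanged, and the argument so far applies equally with their roles reversed.

(a) Suppose each variable has at least three layers. Choose the values 1 and 2 from its second and third layers, respectively. Then $\mathbb P(Y=2|Y\ne0)=0$. By (9), $\mathbb P(Y=2|D)=0$, so $\mathbb P([21]|D)=1$. Reversing roles gives $\mathbb P([12]|D)=1$, a contradiction.

(b) Label the values so that $\mathbb P(X=1|X\neq0)\geq1/2$ and $\mathbb P(Y=1|Y\ne0)\ge1/2$. By (9),
$$\mathbb P([21]|D)=\mathbb P(Y=1|Y\neq0)\ge1/2.$$
Reversing roles gives $\mathbb P([12]|D)\geq1/2$. So both probabilities equal $1/2$. It follows that $\mathbb P([22]|D)=0$ and $\mathbb P(Y=2|Y\ne0)=1/2$. Conditioning further within $D$ gives $\mathbb P(Y=2|X=2,Y\neq0)=0$. This contradicts $(X\perp Y|I)$, which holds by Weak Union.

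(c) Suppose each variable has a null value. Adjoin a fair coin $U$, and then a fair coin $V$. Because the concept is distribution-based, the resulting space satisfies
$$(X\perp Y),\qquad(U\perp(X,Y)),\qquad(V\perp(X,Y,U)).$$
By Weak Union and Contraction, the first two statements give $((X,U)\perp Y)$. The third gives $((X,U)\perp V|Y)$. Contraction then gives $((X,U)\perp(Y,V))$. These two variables are logically independent and each has at least two null values, contradicting (b). $\square$

Thus a distribution-based, null-preserving, semi-graphoid concept cannot admit all independent products, even if exchangeability is waived.

Part (c) is sharp. Write $X\lhd_zY$ if $\mathbb P(x|y,z)=\mathbb P(x|z)>0$ for all $x$ and $y$ that are each compatible with $z$. Say that $X$ and $Y$ are *p-independent* given $Z$ if, for every possible $z$, either $X\lhd_zY$ or $Y\lhd_zX$.

**Proposition 1.** *P-independence depends only on the full distribution of $(X,Y,Z)$, implies h-independence, and satisfies the semi-graphoid properties. Every full conditional probability has a p-independent product with every positive measure.*

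*Proof.* The first assertion is immediate. For the last one, take layer measures $\mathbb P_i\otimes r$.

If $X\lhd_zY$, then $\mathbb P(x,y|B\cap z)=\mathbb P(x|z)\,\mathbb P(y|B\cap z)$ for every event $B$ determined by $Y$ and compatible with $z$. The first factor is positive for each $x$ compatible with $z$, so further conditioning on an event determined by $X$ gives h-independence.

Symmetry and Redundancy are immediate. If $X\lhd_z(W,Y)$, averaging over $w$ gives $X\lhd_zY$, and hence $X\lhd_{(y,z)}W$. If $(W,Y)\lhd_zX$, summing over $w$ gives $Y\lhd_zX$, and division gives $W\lhd_{(y,z)}X$. This proves Decomposition and Weak Union.

For Contraction, fix $z$. If $X$ has no null value given $z$, then $\mathbb P(x|w,y,z)=\mathbb P(x|y,z)=\mathbb P(x|z)>0$, so $X\lhd_z(W,Y)$. Otherwise $Y\lhd_zX$. A null value of $X$ given $z$ then remains possible and null given each $(y,z)$, so $W\lhd_{(y,z)}X$. Therefore, for $x$ and $(w,y)$ each compatible with $z$,
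$$\mathbb P(w,y|x,z)=\mathbb P(w|y,z)\,\mathbb P(y|z)=\mathbb P(w,y|z)>0.$$
That is, $(W,Y)\lhd_zX$. $\square$

For unconditional statements between logically independent variables, p-independence is therefore the largest concept allowed by Theorem 3(c).

## 6. Bayesian networks

The right side of Table 1 is a limit of product measures, yet it fails binomial independence on its four-point space. We show that such failures disappear on a suitably refined space.

A *refinement* of $(\Omega,\mathbb P)$ is a full conditional probability $\mathbb P'$ on a finite set $\Omega'$, together with a surjection $\pi:\Omega'\to\Omega$, such that $\mathbb P'(\pi^{-1}A|\pi^{-1}B)=\mathbb P(A|B)$. Variables on $\Omega$ are regarded as variables on $\Omega'$.

We use two facts about standard Bayesian networks. A measure factorizes according to a directed acyclic graph if and only if it satisfies all d-separations of the graph [12]. If each variable has a fixed finite number of values, at least two, then almost every choice of tables yields no other independences among disjoint sets of nodes [11, Theorem 7].

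**Theorem 4.** *Let $G$ be a directed acyclic graph whose nodes are finite-valued variables, each with at least two values. Let $\mathbb P$ be a full conditional probability on the product $\Omega$ of their ranges. The following are equivalent.*

*(a) $\mathbb P$ is a limit of positive measures that factorize according to $G$.*

*(b) In some refinement of $\mathbb P$, every d-separation of $G$ is a binomial independence.*

*(c) In some refinement of $\mathbb P$, binomial independence among disjoint sets of nodes coincides with d-separation.*

*Proof.* Clearly (c) implies (b). Under (b), the marginals on $\Omega$ of the binomial mixtures of the refinement factorize according to $G$, and (5) gives (a).

Assume (a). We first replace the sequence of networks by polynomial tables. Arguments of this type are familiar from the study of sequential equilibria [9, 15].

Let $a^m$ be the vector of logarithms of all table entries in the $m$th network. The logarithm of the ratio between the probabilities of two points of $\Omega$ is an integer linear form in $a^m$. Let $\Lambda$ consist of these forms and the coordinate forms. Passing to a subsequence, assume that $\ell(a^m)$ converges in $[-\infty,\infty]$ for each $\ell\in\Lambda$. Let $\Lambda_0$ contain the forms with finite limits, and let $V$ be their common kernel.

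Write $a^m=v^m+w^m$, with $v^m\in V$ and $w^m$ in the orthogonal complement of $V$. The forms in $\Lambda_0$ separate the points of that complement, so $w^m$ converges to some $w$. For large $m$ and every $\ell\notin\Lambda_0$, the number $\ell(v^m)$ has the sign of $\lim\ell(a^m)$. As $V$ is defined by integer equations, there is an integer vector $k\in V$ such that all the $\ell(-k)$ have these same signs. Hence
$$\lim_{t\to0}\ell(w+k\log t)=\lim_{m\to\infty}\ell(a^m)\qquad\text{for all }\ell\in\Lambda.\tag{10}$$

Give table entry $e$ the monomial $\exp(w_e)\,t^{k_e}$. By (10) for the coordinate forms, $k_e\geq0$, and in each row of each table the entries with $k_e=0$ sum to one. Subtract from one of these entries the monomials of that row with $k_e>0$. We obtain polynomial tables $\theta(t)$ whose rows sum to one and whose lowest-order terms are the given monomials.

Choose positive tables $\theta^*$ that yield only the independences given by d-separation. Add $t^N(\theta^*-\theta(1))$ to $\theta(t)$, with $N>\max_ek_e$. Row sums and lowest-order terms are unchanged, and the tables now equal $\theta^*$ at $t=1$.

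Let $p_t(\omega)=\sum_hc_h(\omega)t^h$ be the product of the table entries for $\omega$. For small $t>0$, $p_t$ is a positive measure. By (10) its limit is $\mathbb P$, because ratios of point probabilities determine all conditional probabilities. The statements among disjoint sets of nodes that hold identically in $t$ are exactly the d-separations.

It remains to turn $p_t$ into a binomial mixture. Let $K$ bound the degrees of the polynomials $p_t(\omega)$. For $\delta>0$, define
$$b_i(\omega)=\sum_{h\le i}c_h(\omega)\,\delta^h\binom ih\Big/\binom Kh,\qquad i=0,\dots,K.$$
The identity $t^h=\sum_{i\geq h}\binom ih\binom Kh^{-1}\binom Kit^i(1-t)^{K-i}$ gives
$$p_{\delta t}=\sum_{i=0}^K\binom Kit^i(1-t)^{K-i}\,b_i.$$
Since $\sum_\omega p_t(\omega)=1$ identically, each $b_i$ sums to one. The first nonzero coefficient of each $p_t(\omega)$ is positive. So for small $\delta$ all $b_i(\omega)$ are nonnegative, and all $b_K(\omega)$ are positive.

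Put $\Omega'=\{(\omega,i):b_i(\omega)>0\}$, and place $(\omega,i)$ in layer $i$ with probability $b_i(\omega)$. The binomial mixture of this full conditional probability has marginal $p_{\delta t}$ on $\Omega$. By (5) it is a refinement of $\mathbb P$, and by (4) it satisfies (c). $\square$

The theorem covers the infinitesimal networks of [2, Section 5.2]. It also accommodates arbitrary local assessments. Given a full distribution for each node and each configuration of its parents, use their binomial mixtures as the rows of the tables. The limit as $t\to0$ satisfies (a) and, by (5), reproduces the assessments.

## 7. Conclusion

On finite spaces, conditioning on null events is compatible with every inference rule of stochastic independence. Binomial independence achieves this with the data already used by layer independence, while also implying full and kr-independence. It is the only concept that satisfies (A1)–(A4).

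Its verdicts can change when the possibility space is refined. Theorem 3 shows that this is true of every null-preserving semi-graphoid concept that admits independent products, in the sense that joint full distributions alone cannot determine its verdicts. Theorem 4 shows that, for Bayesian networks, a suitable space can always be found. We have not considered infinite spaces or sets of full conditional probabilities.

## Appendix A. Limitations of layer independence

**Example 2 (epistemic independence).** Let $L_0=\{x_0\}\times\{y_0,y_1\}$ have probabilities $(1/2,1/2)$, and let $L_1=\{x_1\}\times\{y_0,y_1\}$ have probabilities $(1/3,2/3)$. Each layer is a product and (1) holds, so $X$ and $Y$ are layer independent. Yet $\mathbb P(y_0|x_1)=1/3\ne\mathbb P(y_0)$. $\square$

**Example 3 (Intersection).** Write the points of $\{0,1\}^3$ as $xwy$, and take uniform measures on the layers
$$\{000\},\quad\{100,011\},\quad\{111\},\quad\{001,010\},\quad\{101,110\}.$$
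The layer number is $x+b(w,y)$, where $b(0,0)=0$, $b(1,1)=1$ and $b(0,1)=b(1,0)=3$. Hence (1) holds for $(X\perp W|Y)$ and for $(X\perp Y|W)$. Each layer has at most one point with a given $y$, and at most one with a given $w$. So both statements are layer independences. But $X$ and $(W,Y)$ are dependent under $\mathbb P_1$. $\square$

Rule (2) is known to fail for database relations [14, 7]. The next example uses a failure of that kind.

**Example 4 (Studený's rule).** Write points as $wxyz$, and take six singleton layers, in the order
$$0000,\quad0100,\quad1000,\quad1100,\quad0001,\quad1110.$$
Only Condition (1) needs checking. We have $\circ(w,x)=2w+x$, so $(W\perp X)$. The same formula holds on $\{Y=Z=0\}$, and every other possible value of $(Y,Z)$ determines a single point, so $(W\perp X|(Y,Z))$. Given any value of $W$, or any value of $X$, one of $Y$ and $Z$ is constant. Thus all premises of (2) hold. The conclusion fails, because $Y=1$ and $Z=1$ are each possible but are not jointly possible. $\square$
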